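# Smoothness of the loss and optimal rates for asymmetric function-on-scalar regression with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known minimax rates for mean, quantile and expectile function-on-scalar regression coincide. We show that they separate when the errors are continuous along each curve. Each of $n$ curves is observed at $m\ge2$ independent uniform times. The error variogram is at most a multiple of $\nu^2+|s-t|^{2\gamma}$, with $0<\gamma<1$, and the coefficients lie in a Sobolev ball of order $r\ge\max(1,\gamma+1/4)$. For bounded covariates, and under density conditions on the errors and their increments, we determine the minimax rate for every convex loss whose derivative changes sign in $[-1,1]$ and is Lipschitz outside it. The loss enters only through the $L^2$ modulus of continuity of its derivative. When $\nu=0$, $\gamma>1/2$ and $m$ is fixed, the rate is $n^{-2r/(2r+2-2\gamma)}$ for expectiles and $n^{-2r/(2r+3/2-\gamma)}$ for quantiles. Both are faster than the classical rate, and all other such losses lie between them. In this regime a loss attains the expectile rate exactly when its second derivative is locally square integrable. For fixed $\nu>0$, all these losses have the classical rate.

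*Key words and phrases:* expectile, functional regression, M-quantile, minimax rate, reproducing kernel Hilbert space, within-curve correlation.

## 1. Introduction

Repeated measurements of a patient's condition are often treated as samples from a curve. Their dependence on scalar covariates can be described by the varying-coefficient model

$$y_{ij}=x_i^T\beta(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$

where $x_i\in\mathbb R^p$ and $T_{ij}\in[0,1]$. The meaning of $\beta$ is fixed by a convex loss with derivative $\psi$, called the score: one requires $\psi(\epsilon_{ij})$ to have conditional mean zero. This framework of M-quantiles (Breckling and Chambers (1988)) contains means, quantiles, expectiles (Newey and Powell (1987)) and $L^q$-quantiles (Chen (1996)).

For the mean under random design, Cai and Yuan (2011) obtained the minimax rate

$$(nm)^{-2r/(2r+1)}+n^{-1}. \tag{1.1}$$

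Kassi and Patilea (2025) and Patilea and Saidi (2026) give recent optimality results for the mean with noisy observations. Zhang et al. (2021) found the same phase transition for quantiles. Liu et al. (SS-2022-0206) established (1.1) for expectiles in a reproducing kernel Hilbert space (RKHS). Methods that exploit within-subject correlation, such as those of Wang (2003) and Chen and Jin (2005), improve the constant in the variance at the usual rate.

Liu et al. motivate expectiles by the smoothness of their loss, but that smoothness leaves no trace in (1.1). They also simulate errors with correlation $e^{-|s-t|}$ and no measurement error, and report that this correlation is harmful. These two features of their paper suggest a question. *When errors are continuous along a curve, does the smoothness of the loss change the optimal rate?*

We answer it under random design with matching upper and lower bounds, for every score that changes sign in $[-1,1]$ and is Lipschitz outside it. The main assumptions are a variogram bound $\nu^2+|s-t|^{2\gamma}$ with $\gamma<1$, Sobolev order $r\ge\max(1,\gamma+1/4)$, bounded covariates, and density bounds on the errors and their increments. Two nearby errors of one subject almost cancel when subtracted. A smooth score preserves this cancellation, while a rough score loses part of it. Our rate formula measures that part, and it reduces to (1.1) for fixed $\nu>0$. We have not found this dependence on the loss in the literature.

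Several ingredients are borrowed. Differencing strongly coupled samples scale by scale is the idea of multilevel Monte Carlo (Heinrich (2001)). Giles, Nagapetyan and Ritter (2015) smooth an indicator before differencing it. Kassi and Patilea (2025) use neighbouring design points of the pooled sample as control variates. The modulus of the score is familiar from second-order expansions of M-estimators (Arcones (1996)), and our recursion is standard stochastic approximation (Nemirovski et al. (2009)). The lower bound uses a distortion of a Gaussian process that is built from the score itself.

Section 2 defines the estimator and states the optimal rate. Section 3 compares particular losses, and Section 4 concludes. Proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Differenced RKHS estimator

Call a score $\psi$ *admissible* if it is nondecreasing, satisfies $\psi(-1)<0<\psi(1)$, and is Lipschitz on $(-\infty,-1]$ and on $[1,\infty)$. Let $\bar\psi(u)=\psi(\max\{-1,\min(u,1)\})$, and put

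$$\Omega(\delta)=\int_{\mathbb R}\{\bar\psi(u+\delta)-\bar\psi(u)\}^2du,\qquad \psi_\delta(u)=\frac1\delta\int_0^\delta\psi(u+v)\,dv .$$

Fix $\gamma\in(0,1)$, $\nu\in[0,1]$ and $m\ge2$. The function $\omega(u)=\nu^2+u^{2\gamma}$ will bound the variogram, with $\nu$ allowing for measurement error. For $0<h\le1/m$, define

$$\frac1{\delta(h)^2}=m\int_0^{1/m}\frac{du}{\omega(u+h)},\qquad V(h)=\frac{\Omega(\delta(h))}{mh}. \tag{2.1}$$

Thus $\delta(h)^2$ is the harmonic mean of $\omega$ over lags from $h$ to $h+1/m$.

Let $\{\phi_\alpha\}$ be a sufficiently regular orthonormal wavelet basis of $L^2[0,1]$ (Cohen, Daubechies and Vial (1993)). Apart from finitely many scaling functions, its elements integrate to zero. An element of level $\ell=\ell(\alpha)$ is supported in an interval $S_\alpha\subset[0,1]$ of length at most $C2^{-\ell}$. The squares of the elements of level $\ell$ sum to at most $C2^\ell$. We give the RKHS $\mathcal H=\mathcal W_2^r$, $r\ge1$, the equivalent norm

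$$\|f\|_{\mathcal H}^2=\sum_\alpha4^{r\ell(\alpha)}\langle f,\phi_\alpha\rangle^2,$$

and write $\mathcal B$ for the ball of radius $R$ in $\mathcal H^p$.

Given $h\le1/m$, retain the scaling functions and the wavelets with $2^{-\ell}\ge h$. A retained wavelet is *fine* if $2^{-\ell}\le1/m$. All other retained elements are *coarse*. For fine $\alpha$, let $c_\alpha$ be the midpoint of $S_\alpha$, and let $\pi_\alpha$ be the probability density on $[0,1]$ proportional to

$$\mathrm I(|t-c_\alpha|\le1/m)\big/\omega(|t-c_\alpha|+2^{-\ell}).$$

For one subject and a candidate $f\in\mathcal B$, form the residuals $e_j=y_j-x^Tf(T_j)$. For coarse $\alpha$, set $\hat z_\alpha=m^{-1}x\sum_j\phi_\alpha(T_j)\psi(e_j)$. For fine $\alpha$, set $\delta=\delta(2^{-\ell})$ and

$$\hat z_\alpha=\frac{x}{m(m-1)}\sum_{j\ne k}\phi_\alpha(T_j)\pi_\alpha(T_k)\{\psi_\delta(e_j)-\psi_\delta(e_k)\}+\frac xm\sum_j\phi_\alpha(T_j)(\psi-\psi_\delta)(e_j). \tag{2.2}$$

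The smooth part of the score is differenced, and the rough remainder is averaged. Write $\hat\Psi_i(f)=\sum_\alpha\hat z_\alpha\phi_\alpha$ for the function obtained from subject $i$.

**Definition 1.** *(Differenced RKHS estimator) Let $\Pi$ be the $L^2$ projection onto the set of elements of $\mathcal B$ whose components are spanned by the retained functions. Starting from $f_0=0$, put*

$$f_i=\Pi\Big\{f_{i-1}+\frac{2}{\kappa(i+1)}\hat\Psi_i(f_{i-1})\Big\},\qquad \hat\beta_h=f_n.$$

*Here $\kappa>0$ is the curvature constant in (S.8), which does not depend on $n$, $m$ or $\nu$.*

### 2.2 Methods for numerical estimation

The estimator makes one pass over the subjects. The diagonal terms of the double sum in (2.2) vanish, so that sum factors into single sums and costs $O(m)$ operations per coefficient. The projection divides each coefficient by $1+\lambda4^{r\ell}$, where $\lambda\ge0$ is the smallest value that brings the result into $\mathcal B$. It is therefore a ridge step with the RKHS penalty.

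### 2.3 Optimal Rate of Convergence

We write $\epsilon_{ij}=\varepsilon(U_i,T_{ij},W_{ij})$ for a measurable function $\varepsilon$. The subject variables $U_i$ are i.i.d. and include $x_i$. The visit variables $W_{ij}$ are i.i.d., the times $T_{ij}$ are uniform on $[0,1]$, and all of these are independent. This covers a random curve plus measurement error.

Let $\epsilon(s)=\varepsilon(U,s,W)$ and $\epsilon'(t)=\varepsilon(U,t,W')$ be the errors at two visits of one subject, and let $\Delta=\epsilon(s)-\epsilon'(t)$. For a constant $M$ and all $s,t$, we assume the following.

(A1) The first coordinate of $x$ is one, $|x|\le M$, and the eigenvalues of $E(xx^T)$ are at least $1/M$.

(A2) $E\{\psi(\epsilon(s))\mid x\}=0$, $E\{\epsilon(s)^2\mid x\}\le M$, and $E(\Delta^2\mid x)\le M\omega(|s-t|)$.

(A3) Given $x$, the density of $\epsilon(s)$ is at most $M$ everywhere and at least $1/M$ on $[-2,2]$. For every Borel set $D$,
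$$E\{\Delta^2\,\mathrm I(\epsilon(s)\in D)\mid x\}\le M\omega(|s-t|)\,|D|.$$

The last condition prevents the increments from concentrating at particular response values. It holds for stationary Gaussian errors that satisfy the variogram bound.

Fix a covariate law satisfying (A1). Let $\mathcal P_\psi$ be the set of models with $\beta\in\mathcal B$ that satisfy (A2) and (A3), and define

$$\mathcal R_\psi=\frac1n+\inf_{0<h\le1/m}\Big\{h^{2r}+\frac{\Omega(\delta(h))}{nmh}\Big\}. \tag{2.3}$$

Constants below depend only on $\psi,\gamma,r,R,M,p$ and the basis. The bounds hold for all $n\ge1$, $m\ge2$ and $\nu\in[0,1]$.

**Theorem 1.** *Let $\psi$ be admissible, $0<\gamma<1$ and $r\ge\max(1,\gamma+1/4)$. There is $M_0=M_0(\psi,\gamma)$ such that, for $M\ge M_0$,*

$$\inf_{\hat\beta}\sup_{\mathcal P_\psi}E\|\hat\beta-\beta\|_2^2\ge c\,\mathcal R_\psi,$$

*where the infimum is over all estimators.*

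**Theorem 2.** *Let $\psi$ be admissible, $0<\gamma<1$ and $r\ge1$. For every $h\in(0,1/m]$,*

$$\sup_{\mathcal P_\psi}E\|\hat\beta_h-\beta\|_2^2\le C\{n^{-1}+h^{2r}+n^{-1}V(h)\}.$$

*In particular, a suitable $h$ gives the bound $C\mathcal R_\psi$. For expectiles the result holds without (A3).*

Under the assumptions of Theorem 1, the minimax rate is therefore $\mathcal R_\psi$. If $\nu>0$ is fixed, then $\delta(h)\asymp1$ and (2.3) becomes (1.1) for every loss. If $\delta(h)\to0$, the behaviour of $\Omega$ near zero enters the rate.

The fixed design offers no such improvement. Coefficient functions that agree at the $m$ common times generate the same data, so $m^{-2r}$ remains a lower bound, as in Cai and Yuan (2011). Step 2 of the proof of Theorem 1 gives the bound $n^{-1}$ for any observation times.

## 3. Comparison of Losses

The $L^q$-quantile of level $\tau\in(0,1)$, for $1\le q\le2$, has score $|\tau-\mathrm I(u<0)|\,|u|^{q-1}\operatorname{sgn}u$. The endpoints $q=1$ and $q=2$ give quantiles and expectiles. Table 1 lists the moduli.

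Table 1: Order of $\Omega(\delta)$ for $0<\delta\le2$.

| Loss | $\Omega(\delta)$ |
|---|---|
| Quantile, or any admissible score with a jump | $\delta$ |
| $L^q$-quantile, $1<q<3/2$ | $\delta^{2q-1}$ |
| $L^{3/2}$-quantile | $\delta^2\log(e/\delta)$ |
| $L^q$-quantile with $q>3/2$, expectile, Huber M-quantile | $\delta^2$ |

**Corollary 1.** *Under the assumptions of Theorem 1, let $\nu=0$, $n\ge2$ and $\Omega(\delta)\asymp\delta^{2\theta}$, where $1/2\le\theta\le1$. The minimax risk has order*

$$\frac1n+\begin{cases}(nm^{1+2\gamma\theta})^{-2r/(2r+1)},&\gamma<1/2,\\ (nm^{1+\theta}\log^\theta n)^{-2r/(2r+1)},&\gamma=1/2,\\ (nm^{1+\theta})^{-2r/\{2r+1-\theta(2\gamma-1)\}},&\gamma>1/2.\end{cases}$$

Expectiles have $\theta=1$ and quantiles have $\theta=1/2$, while (1.1) corresponds formally to $\theta=0$. For example, take $r=1$, $\gamma=3/4$ and two observations per curve. The expectile rate is $n^{-4/5}$, the quantile rate is $n^{-8/11}$, and (1.1) is $n^{-2/3}$.

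**Corollary 2.** *Under the assumptions of Theorem 1, let $\nu=0$ and $1/2\le\gamma<1$. Fix $m\ge2$ and let $n\to\infty$. Every admissible score satisfies*

$$\mathcal R_{\rm expectile}\lesssim\mathcal R_\psi\lesssim\mathcal R_{\rm quantile}.$$

*The first two rates have the same order if and only if $\psi\in\mathcal W_2^1[-1,1]$. The last two have the same order if and only if $\psi$ has a jump.*

In this regime, an $L^q$-quantile matches the expectile rate exactly when $q>3/2$. Adding any positive multiple of the check loss to the expectile loss slows the rate to that of quantiles. These comparisons concern classes in which the shape of the error law may change with time. If the errors were known to be stationary, the different target curves would differ only by constants.

The correlated normal and lognormal errors simulated by Liu et al. satisfy (A2), after centring, with $\gamma=1/2$ and $\nu=0$. For these parameter values, Corollary 1 gives the rate $n^{-1}$ once

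$$m\gtrsim n^{1/(4r)}(\log n)^{-1/2}\ \text{ for expectiles},\qquad m\gtrsim n^{1/(3r)}(\log n)^{-1/3}\ \text{ for quantiles}.$$

The threshold in (1.1) is $n^{1/(2r)}$.

With independent Gaussian errors the optimal rate is $(nm)^{-2r/(2r+1)}$ (Stone (1982)). For $\gamma=1/2$, $\nu=0$ and every admissible loss, $\mathcal R_\psi$ is of smaller order than this when $m=o(n^{1/(2r)})$. It is of larger order when $m/n^{1/(2r)}\to\infty$. The simulations of Liu et al. use kernels with $r=1$, and have $n\le200$ and $m\ge20$, so $m>n^{1/2}$ throughout. Their finding that correlation is harmful is consistent with this dense regime. For optimal estimators in sparse random designs, the conclusion is reversed.

## 4. Conclusion

Under random design and conditions (A1)–(A3), the minimax rate depends on an admissible loss through one quantity: the $L^2$ modulus of its score, evaluated at the square root of a harmonic mean of the variogram bound. The smoothness of the expectile loss thus has statistical value when the measurement error is small.

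Our estimator uses the uniform design density and the constants of the class, including $\gamma$ and $\nu$. We prove no adaptation result and report no numerical experiments. Differentiable errors, with $\gamma=1$, are not treated sharply. We do not know whether the condition $r\ge\gamma+1/4$ in Theorem 1 can be removed.

## Supplementary Material

### S1. Preliminaries

Let $\mu=d\bar\psi$. This is a nonzero finite measure on $[-1,1]$, and $\mu\le d\psi\le\mu+C\,du$. We use repeatedly that $\omega(\lambda u)\le\lambda^{2\gamma}\omega(u)$ for $\lambda\ge1$. For $h\le1/m$,

$$\delta(h)^2\le\omega(2/m)\le\min\{2,4\omega(1/m)\}. \tag{S.1}$$

**Lemma 1.**

*(a) We have $\Omega(\delta)=\iint(\delta-|u-v|)_+\,\mu(du)\mu(dv)$. Moreover, $\Omega(\lambda\delta)\le4\lambda^2\Omega(\delta)$ for $\lambda\ge1$, and $c\delta^2\le\Omega(\delta)\le C\delta$ for $\delta\le2$.*

*(b) We have $V(1/m)\le C$. For $0<h'\le h\le1/m$,*
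$$(h'/h)V(h')\le V(h)\le C(h'/h)^{1-\gamma}V(h').$$

*(c) Under (A3), if $F$ is absolutely continuous and $w,w'$ are functions of $x$, then*
$$E\big[\{F(\epsilon(s)-w)-F(\epsilon'(t)-w')\}^2\mid x\big]\le C\{\omega(|s-t|)+(w-w')^2\}\|F'\|_2^2.$$

*Proof.* (a) The identity is Fubini's theorem, and it gives $\Omega(\delta)\le C\delta$. Splitting an increment into $\lceil\lambda\rceil$ steps gives the scaling bound. The function $\bar\psi(\cdot+\delta)-\bar\psi$ has integral $\delta\mu(\mathbb R)$ and is supported in an interval of length at most four. Cauchy–Schwarz gives the lower bound.

(b) The bound on $V(1/m)$ follows from (S.1) and (a). The left inequality holds because $\delta(\cdot)$ and $\Omega$ are nondecreasing. For the right one,

$$\delta(h')^{-2}-\delta(h)^{-2}\le m\int_{h'}^h\frac{du}{\omega(u)}\le\frac{mh}{\omega(h)}\int_{h'/h}^1v^{-2\gamma}dv\le\frac{mh}{\omega(h)}\,\frac{(h/h')^\gamma}{1-\gamma}.$$

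Also $mh/\omega(h)\le4m\int_h^{2h}du/\omega(u)\le4\delta(h)^{-2}$. Hence $\delta(h)^2\le C(h/h')^\gamma\delta(h')^2$, and (a) applies.

(c) Let $F^*$ be the uncentred Hardy–Littlewood maximal function of $F'$. Then $|F(a)-F(b)|\le|a-b|F^*(a)$. By (A3), the left side is at most $2M\{\omega(|s-t|)+(w-w')^2\}\|F^*\|_2^2$. The maximal theorem gives $\|F^*\|_2\le C\|F'\|_2$. ∎

### S2. Proof of Theorem 1

We take the errors independent of $x$ and vary only the intercept function.

**Step 1: A Gaussian reference model.** Let $\xi$ be a centred, unit-variance stationary Gaussian process with spectral density proportional to $(1+w^2)^{-\gamma-1/2}$. Its RKHS is $\mathcal W_2^{\gamma+1/2}(\mathbb R)$. For $\gamma=1/2$ its covariance is $e^{-|s-t|}$. Put

$$Z_j=z_0+\xi(T_j)+\nu W_j,$$

where the $W_j$ are standard normal and $z_0$ solves $E\psi(Z_j)=0$. Such a $z_0$ exists and is bounded uniformly in $\nu$. Write $p_0$ for the density of $Z_j$, and $\Sigma$ for the covariance matrix of $Z$ given the times.

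Given the times, $\operatorname{Var}(Z_j-Z_k)\le C\omega(|T_j-T_k|)$, and

$$E\{(Z_j-Z_k)^2\mid Z_j=z\}\le\{1+(z-z_0)^2\}\operatorname{Var}(Z_j-Z_k).$$

So these errors satisfy (A2) and (A3), with a constant depending only on $\psi$ and $\gamma$.

If $d$ is the distance from $T_j$ to $\{T_k:k\in\mathcal A\}$, then

$$\operatorname{Var}(Z_j\mid Z_{\mathcal A})\ge c\,\omega(d). \tag{S.2}$$

This is local nondeterminism (compare Pitt (1978)). To verify it, take a smooth bump of radius $d$ that equals one at $T_j$. By scaling, its squared RKHS norm is at most $Cd^{-2\gamma}$. The reproducing property gives $\operatorname{Var}\{\xi(T_j)-\sum_{k\in\mathcal A}a_k\xi(T_k)\}\ge cd^{2\gamma}$ for all $a_k$. The variable $W_j$ adds $\nu^2$.

**Lemma 2.** *If $v\in\mathbb R^m$ has at most $N$ nonzero entries, then $v^T\Sigma^{-1}v\le C^ND(v)$, where*

$$D(v)=\frac{\sum_jv_j^2}{\omega(1/m)}+\sum_{j\ne k}\frac{(v_j-v_k)^2}{\omega(|T_j-T_k|)}\,\mathrm I(|T_j-T_k|\le1/m).$$

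*Proof.* Write $D=D(v)$. For all $j\neq k$, we have $v_j^2\le2D$ and $(v_j-v_k)^2\le2D\,\omega(|T_j-T_k|)$. Let $Q_{\mathcal A}=v_{\mathcal A}^T\Sigma_{\mathcal A}^{-1}v_{\mathcal A}$. Begin with the set of zero entries, for which $Q_{\mathcal A}=0$, and add the other indices one at a time.

If $\mathcal A$ is empty, then $Q_{\{j\}}\le2D$. Otherwise, the Schur complement formula gives

$$Q_{\mathcal A\cup\{j\}}=Q_{\mathcal A}+\frac{(v_j-\hat v_j)^2}{\operatorname{Var}(Z_j\mid Z_{\mathcal A})},\qquad \hat v_j=\Sigma_{j\mathcal A}\Sigma_{\mathcal A}^{-1}v_{\mathcal A}.$$

Let $T_k$ be the point indexed by $\mathcal A$ that is nearest to $T_j$. Since $\hat v_j-v_k=\operatorname{Cov}(Z_j-Z_k,v_{\mathcal A}^T\Sigma_{\mathcal A}^{-1}Z_{\mathcal A})$, we have $(\hat v_j-v_k)^2\le C\omega(|T_j-T_k|)Q_{\mathcal A}$. By (S.2), each step multiplies $Q_{\mathcal A}+D$ by at most a constant. ∎

**Step 2: The term $n^{-1}$ and the choice of scale.** Some element of the RKHS of $\xi$ equals one on $[0,1]$. Hence $\mathbf 1^T\Sigma^{-1}\mathbf 1\le C$ for all distinct times. The constant intercepts $0$ and $cn^{-1/2}$ then have bounded Kullback–Leibler divergence for the full sample. Le Cam's two-point method gives the lower bound $c/n$.

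If $V(1/m)\ge nm^{-2r}$, then $\mathcal R_\psi\le C/n$ and we are done. Otherwise, continuity and Lemma 1(b) give $h<1/m$ with $nh^{2r}=V(h)$, so that $\mathcal R_\psi\le n^{-1}+2h^{2r}$. We are again done unless $V(h)>1$. Writing $\delta=\delta(h)$ and $\Omega=\Omega(\delta)$, we may therefore assume

$$nh^{2r+1}m=\Omega,\qquad \Omega\ge mh. \tag{S.3}$$

It remains to prove the lower bound $ch^{2r}$.

**Step 3: A distortion built from the score.** Define

$$\chi(z)=\frac\delta\Omega\int\operatorname{sech}\Big(\frac{z-u}\delta\Big)\mu(du).$$

This function is smooth and positive, and it satisfies

$$|\chi'|\le\frac\chi\delta,\qquad|\chi''|\le\frac\chi{\delta^2},\qquad\int\chi\,d\mu\ge c,\qquad\|\chi\|_2^2\le\frac{C\delta^2}\Omega,\qquad\|\chi\|_\infty^2\le\frac{C\delta}\Omega. \tag{S.4}$$

The first two bounds come from $|\operatorname{sech}'|,|\operatorname{sech}''|\le\operatorname{sech}$. The third follows from Lemma 1(a) and $\operatorname{sech}u\ge c(1-|u|)_+$. For the fourth, bound the integral defining $\chi$ by

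$$C\sum_{k\in\mathbb Z}e^{-|k|}\mu\big((z+k\delta,z+(k+1)\delta]\big).$$

Each of these masses has $L^2(dz)$ norm $\Omega^{1/2}$, so Minkowski's inequality applies. The last bound follows from $\|\chi\|_\infty^2\le2\|\chi\|_2\|\chi'\|_2$.

Set $a_0=\delta/(2\|\chi\|_\infty)$. Then $a_0\ge c(\delta\Omega)^{1/2}\ge c\,\Omega$. For $|a|\le a_0$, the map

$$G_a(z)=z+a\chi(z)$$

has derivative in $[1/2,3/2]$ and moves each point by at most $\delta/2$.

Let $\Gamma(a,w)=E\psi\{G_a(Z_1)-w\}$ for $|a|\le a_0$ and $|w|\le\delta$. Differences of $\Gamma$ are integrals against $d\psi(u)$ of differences of $P\{G_a(Z_1)>u+w\}$. With $z_u=G_a^{-1}(u+w)$, differentiation gives

$$\partial_a\Gamma=\int\frac{p_0\chi}{G_a'}(z_u)\,d\psi(u),\qquad\partial_w\Gamma=-\int\frac{p_0}{G_a'}(z_u)\,d\psi(u).$$

Since $|z_u-u|\le3\delta/2$, the first bound in (S.4) gives $\chi(z_u)\ge e^{-3/2}\chi(u)$. Also $p_0(z_u)\ge c$ for $|u|\le1$. Therefore $\partial_a\Gamma\ge c$ and $|\partial_w\Gamma|\le C$.

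Because $\Gamma(0,0)=0$, there is a function $a(w)$, defined for $|w|\le c\,\Omega$, with

$$\Gamma(a(w),w)=0,\qquad a(0)=0,\qquad|a(w)-a(w')|\le C|w-w'|. \tag{S.5}$$

**Step 4: The hypotheses.** Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$. Let $b=\eta h^r$, where $\eta>0$ is a small constant. For $\sigma\in\{0,1\}^{\lfloor1/h\rfloor}$, set

$$g_\sigma(t)=b\sum_{k=0}^{\lfloor1/h\rfloor-1}\sigma_k\varphi(t/h-k),\qquad A_\sigma=a(g_\sigma),\qquad y_j=G_{A_\sigma(T_j)}(Z_j).$$

By (S.3) and $r\ge1$, we have $b\le\eta\Omega$, so $A_\sigma$ is well defined. Scaling, with interpolation for noninteger $r$, gives $\|g_\sigma\|_{\mathcal H}\le C\eta\le R$. By (S.5), the errors $\epsilon_j=y_j-g_\sigma(T_j)$ have mean score zero. Thus $\beta=(g_\sigma,0,\dots,0)^T$.

Both $g_\sigma$ and $A_\sigma$ are bounded by $Cb$, and their increments at lag $u$ are at most $Cb\min(1,u/h)$. By (S.4), Lemma 1(a) and (S.3),

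$$\|\chi\|_\infty^2\le C\delta/\Omega\le C\Omega^{-1/2}\le Ch^{-1/2}.$$

With $u=|T_j-T_k|$, it follows that

$$|\epsilon_j-\epsilon_k|\le\tfrac32|Z_j-Z_k|+C\eta h^{r-\gamma-1/4}u^\gamma\le\tfrac32|Z_j-Z_k|+u^\gamma$$

for small $\eta$. This is the only use of $r\ge\gamma+1/4$.

At each time, $\epsilon_j$ is a function of $Z_j$ with derivative in $[1/2,3/2]$, and $|\epsilon_j-Z_j|\le3$. Conditions (A2) and (A3) therefore pass from $Z$ to $\epsilon$, with a constant $M_0(\psi,\gamma)$. All the hypotheses belong to $\mathcal P_\psi$.

**Step 5: Information between neighbouring hypotheses.** Let $\sigma'$ be obtained from $\sigma$ by changing one coordinate from zero to one. Then $B=A_{\sigma'}-A_\sigma$ is supported in an interval $S$ of length $h$, and it obeys the same bounds as $A_\sigma$. Join the two laws by the path

$$y_j=G_{A(T_j)}(Z_j),\qquad A=A_\sigma+\lambda B,\qquad0\le\lambda\le1.$$

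Condition on the times, and define

$$H(a,z)=\frac{\chi(z)}{1+a\chi'(z)},\qquad v_j=B(T_j)H(A(T_j),Z_j).$$

For a smooth test function $F$, the chain rule gives $\partial_\lambda EF(y)=E[v\cdot\nabla_Z\{F(y)\}]$. Gaussian integration by parts shows that the likelihood score for $\lambda$ is

$$\mathcal S=v^T\Sigma^{-1}(Z-z_0\mathbf 1)-\operatorname{div}v.$$

Applying the same identity to $\mathcal S$ and integrating by parts once more gives $E\mathcal S^2=E(v^T\Sigma^{-1}v)+\sum_{j,k}E(\partial_jv_k\,\partial_kv_j)$. Since $v_j$ depends on $Z$ only through $Z_j$, the Fisher information of one subject, averaged over the times, is

$$I=E(v^T\Sigma^{-1}v)+\sum_jE(\partial_jv_j)^2. \tag{S.6}$$

For $|a|\le a_0$, (S.4) yields

$$|H|\le2\chi,\qquad|\partial_zH|\le4\chi/\delta,\qquad|\partial_aH|\le2\chi/a_0.$$

Put $K=b^2h\|\chi\|_2^2$. Since $p_0$ is bounded, $Ev_j^2\le CK$, and the last term of (S.6) is at most $CKm/\delta^2$.

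For the first term, apply Lemma 2 with $N=\#\{j:T_j\in S\}$. Given any two of the times, the expectation of $C^N$ is at most $C^2(1+Ch)^m$. This is bounded because $mh\le1$. Each summand of $D(v)$ involves at most two visits, so $E(v^T\Sigma^{-1}v)\le C\,ED(v)$.

Given $T_1=s$ and $T_2=t$, decompose

$$\begin{aligned}v_1-v_2={}&B(s)\{H(A(s),Z_1)-H(A(s),Z_2)\}\\&+B(s)\{H(A(s),Z_2)-H(A(t),Z_2)\}+\{B(s)-B(t)\}H(A(t),Z_2).\end{aligned}$$

Use Lemma 1(c) for the first piece, and $b\le Ca_0$ for the second. The third vanishes unless $s$ or $t$ lies in $S$. We obtain

$$\int_0^{1-u}E\{(v_1-v_2)^2\mid T_1=s,T_2=s+u\}\,ds\le CK\Big\{\frac{\omega(u)}{\delta^2}+\min\Big(1,\frac{u^2}{h^2}\Big)\Big\}.$$

Considering $u\ge h$ and $u<h$ separately shows that $\min(1,u^2/h^2)/\omega(u)\le4/\omega(u+h)$. Hence, by (2.1) and (S.1),

$$ED(v)\le CK\Big[\frac m{\omega(1/m)}+m^2\int_0^{1/m}\Big\{\frac1{\delta^2}+\frac1{\omega(u+h)}\Big\}du\Big]\le\frac{CKm}{\delta^2}.$$

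Combining this with (S.4) and (S.3) gives

$$I\le\frac{CKm}{\delta^2}\le\frac{Cb^2hm}\Omega=\frac{C\eta^2}n. \tag{S.7}$$

The squared Hellinger distance between the endpoints of the path is at most $\frac14\int_0^1I\,d\lambda$. For $n$ subjects it is therefore at most $C\eta^2\le1$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) shows that any estimator of $\sigma$ has worst-case expected Hamming loss at least $c\lfloor1/h\rfloor$. Each misclassified bump costs at least $b^2h\|\varphi\|_2^2/4$ in squared $L^2$ loss. The minimax risk is thus at least $cb^2=c\eta^2h^{2r}$. ∎

### S3. Proof of Theorem 2

For $f\in\mathcal B$, put $g=f-\beta$. Since $r\ge1$, both $\|g\|_\infty$ and $\|g'\|_2$ are at most $C$. Write $e(t)=\epsilon(t)-x^Tg(t)$, define $e'(t)$ likewise from $\epsilon'(t)$, and let $\Psi(f)(t)=E\{x\psi(e(t))\}$.

**Step 1: Curvature.** For $w>0$, (A2) gives

$$-E\{\psi(\epsilon(t)-w)\mid x\}=\int P\{u<\epsilon(t)\le u+w\mid x\}\,d\psi(u).$$

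By (A3), this lies between $c\min(w,1)$ and $Cw$. The case $w<0$ is symmetric. Take $w=x^Tg(t)$, which is bounded, and use (A1). For some constant $\kappa>0$,

$$\langle\Psi(f),f-\beta\rangle\le-\kappa\|f-\beta\|_2^2,\qquad\|\Psi(f)\|_2\le C\|f-\beta\|_2. \tag{S.8}$$

**Step 2: Mean and variance of the update.** Given $U$, the visits are i.i.d. For fine $\alpha$ we have $\int\phi_\alpha=0$ and $\int\pi_\alpha=1$, so the subtracted term in (2.2) has conditional mean zero. Thus, for every retained $\alpha$,

$$E(\hat z_\alpha\mid U)=\int\phi_\alpha(t)\,x\,E\{\psi(e(t))\mid U\}\,dt.$$

Hence $E\hat\Psi(f)=P\Psi(f)$, where $P$ is the orthogonal projection onto the retained span. Since $\psi$ grows at most linearly, Bessel's inequality gives $\sum_\alpha E|E(\hat z_\alpha\mid U)|^2\le C$.

It remains to bound the expected conditional variances, summed over the $p$ coordinates. The coarse elements contribute at most $C$, because their squares sum to at most $Cm$.

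Fix a fine level $\ell$, and write $\delta=\delta(2^{-\ell})$ and $\Omega=\Omega(\delta)$. Split $\psi$ into $\bar\psi$ and the Lipschitz function $\psi-\bar\psi$. The moving average $\bar\psi_\delta$ satisfies $\|\bar\psi_\delta-\bar\psi\|_2^2\le\Omega$ and $\|\bar\psi_\delta'\|_2^2=\Omega/\delta^2$. By (A2), (A3) and Lemma 1(a),(c),

$$\begin{aligned}E\{(\psi-\psi_\delta)(e(t))\}^2&\le C\Omega,\\ E\{\psi_\delta(e(s))-\psi_\delta(e'(t))\}^2&\le C\Omega\delta^{-2}\{\omega(|s-t|)+|g(s)-g(t)|^2\}.\end{aligned} \tag{S.9}$$

The first bound shows that the single sums in (2.2) contribute at most $C2^\ell\Omega/m$ at this level.

Let $K_\alpha$ be the summand of the double sum for visits $j=1$ and $k=2$, including the factor $x$. Hoeffding's decomposition, conditional on $U$, bounds the expected conditional variance of the normalized double sum by

$$\frac Cm\sum_{j=1}^2E\big|E(K_\alpha\mid U,T_j,W_j)\big|^2+\frac C{m^2}E|K_\alpha|^2.$$

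The kernel vanishes unless each of its two times lies in a fixed interval of length at most $C/m$. By Cauchy–Schwarz, the whole display is at most $Cm^{-2}E|K_\alpha|^2$.

The normalizing integral of $\pi_\alpha$ is at least $1/(m\delta^2)$, because $[0,1]$ contains an interval of length $1/m$ on one side of $c_\alpha$. For $s\in S_\alpha$, it follows that

$$\pi_\alpha(t)\le\frac{Cm\delta^2\,\mathrm I(|s-t|\le C/m)}{\omega(|s-t|+2^{-\ell})}.$$

Also $\int_0^{1-u}|g(s+u)-g(s)|^2ds\le u^2\|g'\|_2^2\le C\omega(u)$. Summing over the level and using (S.9), we get

$$\frac1{m^2}\sum_{\ell(\alpha)=\ell}E|K_\alpha|^2\le C2^\ell\delta^2\Omega\int_0^{C/m}\frac{du}{\omega(u+2^{-\ell})}\le\frac{C2^\ell\Omega}m.$$

The last step uses (2.1) and the fact that the integrand decreases.

Level $\ell$ therefore contributes at most $CV(2^{-\ell})$. By Lemma 1(b), the sum over the fine levels is at most $CV(h)$. Thus, uniformly in $f\in\mathcal B$,

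$$E\|\hat\Psi(f)\|_2^2\le C\{1+V(h)\}. \tag{S.10}$$

For expectiles, $\psi$ is Lipschitz with slope at least $\min(\tau,1-\tau)$, and $\Omega\asymp\delta^2$. Then (S.8) and (S.9) follow from (A1) and (A2) alone.

**Step 3: The recursion.** We have $P\beta\in\mathcal B$ and $\|\beta-P\beta\|_2\le Rh^r$. For $f\in\mathcal B$ in the retained span, (S.8) and Young's inequality give

$$\langle\Psi(f),f-P\beta\rangle\le-\kappa\|f-\beta\|_2^2+Ch^r\|f-\beta\|_2\le-\frac\kappa2\|f-P\beta\|_2^2+Ch^{2r}.$$

Let $d_i=E\|f_i-P\beta\|_2^2$. The projection $\Pi$ is nonexpansive and fixes $P\beta$, and subject $i$ is independent of $f_{i-1}$. With (S.10), this yields

$$d_i\le\frac{i-1}{i+1}\,d_{i-1}+\frac{Ch^{2r}}{i+1}+\frac{C\{1+V(h)\}}{(i+1)^2}.$$

Multiply by $i(i+1)$ and sum over $i\le n$. The result is $d_n\le Ch^{2r}+C\{1+V(h)\}/n$. Adding $\|\beta-P\beta\|_2^2$ completes the proof. ∎

### S4. Proofs for Section 3

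*Table 1.* By Lemma 1(a), $\Omega(\delta)/\delta$ decreases to the sum of the squared jumps of $\psi$ as $\delta\downarrow0$. This gives the first row. For $1<q\le2$ and $\delta\le1/2$, separating the region $|u|\le2\delta$ gives

$$\Omega(\delta)\asymp\delta^{2q-1}+\delta^2\int_\delta^1u^{2q-4}du.$$

Lipschitz admissible scores have $\Omega(\delta)\asymp\delta^2$.

*Corollary 1.* When $\nu=0$, the quantity $\delta(h)^{-2}$ has order $m^{2\gamma}$, $m\log\{1+1/(mh)\}$ or $mh^{1-2\gamma}$, according as $\gamma$ is below, equal to or above $1/2$.

For $\gamma\ne1/2$, balance the two resulting powers of $h$ in (2.3). If the balancing value exceeds $1/m$, then both (2.3) and the stated expression have order $n^{-1}$, because $V(1/m)\le C$.

For $\gamma=1/2$ and $m^{1+\theta}\le n^{1/(2r)}$, the balancing value has $\log\{1+1/(mh)\}\asymp\log n$, which gives the stated order. For larger $m$, the choice $h=\min(1/m,n^{-1/(2r)})$ gives order $n^{-1}$, as does the stated expression. ∎

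*Corollary 2.* The inequalities follow from $c\delta^2\le\Omega(\delta)\le C\delta$. The difference-quotient characterization of $\mathcal W_2^1$ shows that $\Omega(\delta)\asymp\delta^2$ exactly when $\psi\in\mathcal W_2^1[-1,1]$. Otherwise $\Omega(\delta)/\delta^2\to\infty$, by the scaling bound in Lemma 1(a). Similarly, $\Omega(\delta)\asymp\delta$ if $\psi$ has a jump, and $\Omega(\delta)=o(\delta)$ if it does not.

It therefore suffices to show that, for two admissible scores, $\Omega_1=o(\Omega_2)$ at zero implies $\mathcal R_1=o(\mathcal R_2)$. Let $h_n$ solve $nh_n^{2r}=V_2(h_n)$. Then $h_n\to0$, and $\delta(h_n)\to0$ because $\nu=0$ and $\gamma\ge1/2$. Lemma 1(b) gives $nh_n^{2r}\to\infty$ and $\mathcal R_2\ge ch_n^{2r}$. For any fixed $\lambda>1$, it also gives

$$\mathcal R_1\le n^{-1}+(h_n/\lambda)^{2r}+\lambda V_1(h_n)/n=\{\lambda^{-2r}+o(1)\}h_n^{2r}.$$

Letting $\lambda\to\infty$ proves the claim. ∎
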